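# Arbitrary Local Rates in the Sampling Region Method for Glass Box/Black Box Models

Claude

*Autonomous unpublished manuscript*

*We analyze local convergence of the trust region filter (TRF) method of Eason and Biegler (*AIChE J. *2018;64:3934–3943) with forward difference reduced models. With exact derivatives, the curvature of the problem determines whether full steps converge, and how fast. We show that the sampling region breaks this link. Consider a KKT point with independent active gradients, strict complementarity, positive definite glass box curvature, and a controllability property involving at least two degrees of freedom. Scaling the objective and appending redundant linear variables can give the method any R-linear rate $\tau$ with $\tau^4<1-\gamma_\theta$, apart from finitely many values, where $\gamma_\theta$ is the filter margin. This holds for small initial radii and an open set of nearby starting points, with every step accepted and a constant trust region radius. The point may be a minimizer that repels the exact derivative iteration, a saddle, or a maximizer. For hyperbolic points, we give a bound on the criticality parameter, sharp within a factor of two, that restores the classical stability criterion for full steps. Squaring the criticality measure in the radius update also restores their classical rate from almost every nearby start.*

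*Keywords: optimization, trust region methods, reduced models, finite differences, local convergence*

## Introduction

Process models often couple algebraic equations (the glass box) to a simulation that returns no derivatives (the black box). The trust region filter (TRF) method<sup>1</sup> optimizes such systems through a sequence of reduced models, building on filter methods<sup>2</sup> and derivative free optimization.<sup>3</sup> Eason and Biegler<sup>4</sup> later gave the reduced model its own sampling radius, following an idea of Powell.<sup>5</sup> This radius shrinks in proportion to a criticality measure, so the trust region is free to stay open. The sampling region is retained in recent Hessian-based and funnel variants.<sup>6,7</sup>

The convergence theory for the sampling region is global and concerns first-order Karush-Kuhn-Tucker (KKT) points. Asymptotic behavior of the radius has been studied for classical trust region methods,<sup>8</sup> but we know of no local rate analysis for the sampling region. We therefore ask: *when the trust region does stay open, which KKT points can the method reach, and how fast?*

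There is a natural conjecture. With exact derivatives, linearizing the black box gives an iteration of generalized Gauss-Newton type. The local theory of such iterations goes back to Bock<sup>9</sup> and is given in sharp form by Messerer et al.<sup>10</sup> The contraction factor is the spectral radius of $I-B^{-1}H$, where $H$ is the reduced Hessian and $B$ is the part of it kept in the subproblem. A vanishing difference error might be expected to change little. Newton's method for equations keeps its rate when the difference interval is proportional to the residual.<sup>11</sup> Finite difference gradient descent still avoids strict saddles when the interval contracts independently of the iterates, as shown by Flokas et al.,<sup>12</sup> who raise the same question for trust region methods with linear models.

The conjecture is false. At every regular KKT point with a controllability property (Definitions 1 and 2), the rate on an open set of starting points can be assigned almost freely by rewriting the problem in an equivalent form. The eigenvalues of $I-B^{-1}H$ may be arbitrarily large, and $H$ may have any number of negative eigenvalues.

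The reason is that the sampling radius acts as a feedback input, and several ideas in the proof come from control theory. Feedback of successive differences is due to Pyragas.<sup>13</sup> Ushio<sup>14</sup> found a limitation of such feedback with constant gain, and periodic gains are a known way around limitations of this kind.<sup>15,16</sup> Here, however, the gains cannot be scheduled. They must be selected by a linear program, and the input must be positive and decreasing. Our converse result is a small gain argument.<sup>17</sup>

We first review the method and its local geometry. We then state the rate assignment theorem, give two ways to restore the classical behavior, and present examples that can be checked by hand. All proofs are in Appendix A.

## Background

We consider the problem

$$\min_x f(x)\quad\text{s.t. } h(x)=0,\ \ g(x)\le 0,\ \ y=d(w) \tag{1}$$

where $x=(w,y,z)$, $d$ is the black box, and all functions are twice continuously differentiable. Infeasibility is measured by $\theta(x)=\|y-d(w)\|_1$.

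### Algorithmic concepts

***Subproblem and Criticality Measure.*** We use the linear reduced model of Ref. 4, $r_k(w)=d(w_k)+J_k(w-w_k)$, where $J_k$ is the forward difference Jacobian with interval $\sigma_k$. The step $s_k$ leads to a solution of

$$\min_x f(x)\quad\text{s.t. } h(x)=0,\ \ g(x)\le0,\ \ y=r_k(w),\ \ \|x-x_k\|\le\Delta_k. \tag{2}$$

The criticality measure $\chi_k=\chi(x_k,\sigma_k)$ is the value of the linear program

$$\max_v\,-\nabla f(x_k)^Tv\quad\text{s.t. }\nabla h(x_k)^Tv=0,\ \ g(x_k)+\nabla g(x_k)^Tv\le0,\ \ v_y=J_kv_w,\ \ \|v\|_\infty\le1. \tag{3}$$

***The TRF Algorithm.*** We restate Algorithm 2 of Ref. 4, with $\sigma_k$ denoting the radius used to build $r_k$. To study limits, we work in exact arithmetic, omit the stopping tests, and set the minimum radius to zero.

1. *Model:* Build $r_k$ and compute $\chi_k$.
2. *Compatibility:* Call restoration if (2) has no feasible point within a prescribed distance of $x_k$. This distance is a positive increasing function of $\Delta_k$. Otherwise solve (2).
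3. *Filter:* Accept the step if $\theta(x_k+s_k)\le(1-\gamma_\theta)\theta_j$ or $f(x_k+s_k)\le f_j-\gamma_f\theta_j$ for every stored pair $(\theta_j,f_j)$, $j<k$. Otherwise keep $x_k$, set $\Delta_{k+1}=\gamma_c\|s_k\|$, and go to Step 6.
4. *f-type step:* If $\theta_k\le\theta_{\min}$ and $f_k-f_{k+1}\ge\kappa_\theta\theta_k^{\gamma_s}$, set $\Delta_{k+1}=\max\{\gamma_e\|s_k\|,\Delta_k\}$ and go to Step 6.
5. *θ-type step:* Store $(\theta_k,f_k)$ and compute $\rho_k=(\theta_k-\theta_{k+1}+\epsilon_\theta)/\max\{\theta_k,\epsilon_\theta\}$. Set $\Delta_{k+1}$ to $\gamma_c\|s_k\|$ if $\rho_k<\eta_1$, to $\max\{\gamma_e\|s_k\|,\Delta_k\}$ if $\rho_k\ge\eta_2$, and to $\Delta_k$ otherwise.
6. *Sampling radius:* Set $\sigma_{k+1}=\min\{\sigma_k,\chi_k/\xi\}$. Unless the step was *f*-type, also cap this value at $\psi\Delta_{k+1}$.

All parameters are positive, with $\gamma_\theta<1$, $\gamma_c<1\le\gamma_e$, and $\eta_1<\eta_2<1$.

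### Local geometry

Let $x^*$ be a KKT point with Lagrangian $\mathcal L=f+\lambda_h^Th+\lambda_g^Tg+\lambda_d^T(d(w)-y)$. Let $A$ be the Jacobian of all active constraints, $Z$ a basis matrix for its null space, and $Z_w$ the rows of $Z$ belonging to $w$. With $D=\nabla^2(\lambda_d^Td)(w^*)$, define

$$H=Z^T\nabla^2\mathcal L(x^*)Z,\qquad B=H-Z_w^TDZ_w,\qquad q=\tfrac12Z_w^T\operatorname{diag}(D),$$

where $\operatorname{diag}(D)$ is the vector of diagonal entries. Thus $B$ is the glass box curvature, and $\sigma q$ is the leading difference error in the reduced gradient.

**Definition 1. (Regular point)** *A KKT point is regular if $A$ has full row rank, strict complementarity holds, and $B\succ0$.*

No sign condition is placed on $H$. We choose $Z$ so that $B=I$ and $H=I-M$, where $M$ is diagonal with entries $\mu_i$.

**Lemma 1.** *Let $x^*$ be regular.*

*(a) There is a closed ball $U$ about $x^*$ with the following property. For a model built at $(x,\sigma)$ near $(x^*,0)$, problem (2) with the trust region replaced by $U$ has a unique minimizer $X(x,\sigma)$. The map $X$ is $C^1$.*

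*(b) Suppose that subproblems are solved to local optimality, and that $x_k\to x^*$, $\sigma_k\to0$, and $\inf_k\Delta_k>0$. Then for all large $k$,*

$$x_{k+1}=X(x_k,\sigma_k),\qquad \sigma_{k+1}=\min\{\sigma_k,\chi_k/\xi\}. \tag{4}$$

We call (4) the *full step iteration*. In tangent coordinates $x-x^*\approx Ze$, its leading part is

$$e_{k+1}=Me_k-\sigma_kq,\qquad \sigma_{k+1}=\min\{\sigma_k,N(p_k)\},\qquad p_k=He_k+\sigma_kq=e_k-e_{k+1}, \tag{5}$$

where

$$N(p)=\xi^{-1}\max_{u\in\mathcal P}(-p^Tu),\qquad \mathcal P=\{u:\|Zu\|_\infty\le1,\ g(x^*)+\nabla g(x^*)^TZu\le0\}.$$

Exact derivatives remove the term $\sigma_kq$, leaving the classical contraction factor $\varrho=\max_i|\mu_i|$.

## Assignment of the Local Rate

For a scalar $K>0$ and a matrix $C$, consider

$$\min_{x,\tilde z}\ Kf(x)\quad\text{s.t. } h(x)=0,\ \ g(x)\le0,\ \ y=d(w),\ \ \tilde z=Cx. \tag{6}$$

This is (1) with different cost units and some extra glass box variables that appear nowhere else. The KKT points, the map $X$, and the numbers $\mu_i$ are unchanged. In the original coordinates $e$, only the function $N$ in (5) changes.

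Call coordinate $i$ *idle* if $\mu_i=q_i=0$. This is the case for a degree of freedom that does not move the black box inputs. Let $n$ be the number of remaining coordinates.

**Definition 2. (Controllable point)** *A regular point is controllable if $n\ge2$ and, on the coordinates that are not idle, the $\mu_i$ are distinct and different from 1, and the $q_i$ are nonzero.*

**Theorem 1.** *Let $x^*$ be controllable, fix the parameters of the TRF algorithm, and let subproblems be solved globally. Let $\tau\in(0,1)$ lie outside a certain finite set that depends on the problem and on $x^*$. Suppose that either*

*(i) $\tau^4<1-\gamma_\theta$, or*

*(ii) $\gamma_s>1$ and $H\succ(1-\tau)^2B$.*

*Then there are $K$ and $C$ for which the algorithm, applied to (6), behaves as follows. For every sufficiently small $\Delta_0$, and then every sufficiently small $\sigma_0>0$, there is a nonempty relatively open set of feasible starting points from which every step is accepted, restoration is never called, $\Delta_k=\Delta_0$ for all $k$, and*

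$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=\lim_{k\to\infty}\sigma_k^{1/k}=\tau .$$

A local solver that returns $X(x_k,\sigma_k)$ produces the same run. At controllable points, the theorem has three consequences.

- At a minimizer, forward differences can converge at an arbitrarily fast linear rate, even when full steps with exact derivatives diverge.
- If $\gamma_s>1$, they can also converge to that minimizer at a rate arbitrarily close to 1, however small $\varrho$ is. If in addition $H\succ\gamma_\theta^2B$, cases (i) and (ii) cover all of $(0,1)$.
- Saddles of any index, including local maximizers, can attract an open set at an arbitrarily fast linear rate. This is consistent with the theory of Ref. 4, which guarantees only a KKT point.

The construction uses knowledge of $x^*$, and the open set may be thin. It is therefore not a practical accelerator. It shows that $B$ and $H$ alone do not determine the local behavior.

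The main obstacle in the proof is a determinant identity. If one vertex of $\mathcal P$ stays optimal and $\sigma_k$ decreases, then (5) is linear. Without the idle coordinates, its characteristic polynomial has degree $n+1$ and equals $\det H$ at 1, whichever vertex is used. A dominant root $\tau\in(0,1)$ must therefore satisfy

$$(1-\tau)^{n+1}\le\det H\le(1-\tau)(1+\tau)^n .$$

The exclusion of $\det H<0$ is Ushio's limitation.<sup>14</sup> We avoid both inequalities by making the linear program cycle among at most three vertices.

## Restoring the Classical Behavior

Let $\ell=\max_{u\in\mathcal P}\|u\|_2$. Below, measure on the feasible set means surface measure on the manifold $\{h=0,\ y=d(w)\}$.

**Theorem 2.** *Let $x^*$ be regular and hyperbolic, that is, $|\mu_i|\ne1$ for all $i$. Consider (4) with a fixed small $\sigma_0$ and feasible starting points near $x^*$.*

*(a) If $\varrho<1$, then $(x_k,\sigma_k)\to(x^*,0)$ from every such start.*

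*(b) If $\varrho>1$ and*

$$\xi>4\,\ell\,\|(I+M)^{-1}q\|_2, \tag{7}$$

*then the starts whose iterates remain in a sufficiently small fixed neighborhood of $x^*$ have measure zero. The factor 4 cannot be replaced by any number below 2.*

*(c) Replace the radius update by $\sigma_{k+1}=\min\{\sigma_k,\chi_k^2/\xi\}$. Then (a) still holds, and the measure zero conclusion of (b) holds for every $\xi>0$. If $\varrho<1$, then $\limsup_k\|x_k-x^*\|^{1/k}\le\varrho$, with equality for almost every start.*

The update in (c) needs no extra black box calls per iteration. It does reach the noise level of a simulation sooner, an effect that we do not analyze.

## Illustrative Examples

Consider

$$\min\ y+\tfrac12(w_1^2+w_2^2)\quad\text{s.t. } y=-\tfrac12(\mu_1w_1^2+\mu_2w_2^2),\quad z=(l+1)w_1+lw_2,$$

where the first constraint is the black box and $z$ is redundant. A full step gives $w_i^+=\mu_i(w_i+\sigma/2)$. Write $s=w^+-w$.

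Near the origin, (3) maximizes $s^Tv$ subject to $|v_i|\le1$ and $|(l+1)v_1+lv_2|\le1$. If $0<s_2<ls_1/(l+1)$, then $s$ is a positive combination of $(1,0)$ and $(l+1,l)$. Hence $v=(1,-1)$ is optimal and $\chi=s_1-s_2$. While $\chi<\xi\sigma$, iteration (4) is exactly linear in $(w,\sigma)$.

**Table 1. Two Points That Repel the Exact Derivative Iteration ($\varrho=2$)**

| $(\mu_1,\mu_2)$ | $l$ | $\xi$ | The origin is the global | Eigenvalues of (4) | Invariant ray $w/\sigma$ |
|---|---|---|---|---|---|
| $(3/4,\,-2)$ | 2 | $11/12$ | minimizer | $1/4,\ 0,\ 0$ | $(-3/4,\,-4/9)$ |
| $(3/2,\,2)$ | 19 | $1/12$ | maximizer | $1/2,\ 0,\ 0$ | $(-3/4,\,-2/3)$ |

On the two rays, $s/\sigma$ equals $(9/16,1/3)$ and $(3/8,1/3)$, so the required inequalities are strict. Every start close enough to a ray lands on it after two steps. It then converges with ratio $1/4$ in the first case and $1/2$ in the second.

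## Conclusions

With forward differences, the sampling radius is of the same order as the step and feeds back into it. At a controllable KKT point, this feedback can override the curvature of the problem, so that stability and rate depend on how the model is written. A sufficiently large criticality parameter restores the classical stability criterion at hyperbolic points, and a squared update also restores the classical rate.

Theorem 1 does not cover quadratic reduced models or problems with a single degree of freedom. The size of the effect in untuned process models and the best constant in (7) remain open.

## Literature Cited

1. Eason JP, Biegler LT. A trust region filter method for glass box/black box optimization. *AIChE J.* 2016;62(9):3124-3136.
2. Fletcher R, Gould NIM, Leyffer S, Toint PL, Wächter A. Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. *SIAM J Optim.* 2002;13(3):635-659.
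3. Conn AR, Scheinberg K, Vicente LN. *Introduction to Derivative-Free Optimization.* SIAM; 2009.
4. Eason JP, Biegler LT. Advanced trust region optimization strategies for glass box/black box models. *AIChE J.* 2018;64:3934-3943.
5. Powell MJD. UOBYQA: unconstrained optimization by quadratic approximation. *Math Program.* 2002;92(3):555-582.
6. Hameed G, Chen T, del Rio Chanona A, Biegler LT, Short M. Trust-region filter algorithms utilizing Hessian information for gray-box optimization. arXiv:2509.01651; 2025.
7. Hameed G, Chen T, del Rio Chanona A, Biegler LT, Short M. A trust-region funnel algorithm for gray-box optimization. arXiv:2511.18998; 2025.
8. Rieussec J, Bastin F. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137; 2026.
9. Bock HG. *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen.* Bonner Mathematische Schriften 183; 1987.
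10. Messerer F, Baumgärtner K, Diehl M. Survey of sequential convex programming and generalized Gauss-Newton methods. *ESAIM Proc Surv.* 2021;71:64-88.
11. Dennis JE, Schnabel RB. *Numerical Methods for Unconstrained Optimization and Nonlinear Equations.* Prentice-Hall; 1983.
12. Flokas L, Vlatakis-Gkaragkounis EV, Piliouras G. Efficiently avoiding saddle points with zero order methods: no gradients required. arXiv:1910.13021; 2019.
13. Pyragas K. Continuous control of chaos by self-controlling feedback. *Phys Lett A.* 1992;170:421-428.
14. Ushio T. Limitation of delayed feedback control in nonlinear discrete-time systems. *IEEE Trans Circuits Syst I.* 1996;43:815-816.
15. Schuster HG, Stemmler MB. Control of chaos by oscillating feedback. *Phys Rev E.* 1997;56:6410-6417.
16. Aeyels D, Willems JL. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. *Automatica.* 1992;28:1159-1168.
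17. Zames G. On the input-output stability of time-varying nonlinear feedback systems, part I. *IEEE Trans Autom Control.* 1966;11:228-238.
18. Fiacco AV. Sensitivity analysis for nonlinear programming using penalty methods. *Math Program.* 1976;10:287-311.

## Appendix A: Convergence Analysis

Fix $Y$ with $AY=I$ and write $x-x^*=Ze+Yc$, so that $c=A(x-x^*)$. Put $\zeta=(x,\sigma)$, $\zeta^*=(x^*,0)$, and $p=He+\sigma q$.

### The local model

***Proof of Lemma 1.*** (a) We follow the standard sensitivity argument.<sup>18</sup> Column $j$ of $J$ is $\int_0^1\partial_jd(w+t\sigma\mathbf 1_j)\,dt$, where $\mathbf 1_j$ is the $j$th unit vector. Hence $J$ is $C^1$ in $(w,\sigma)$, including at $\sigma=0$.

At $\zeta^*$, the point $x^*$ and its multipliers solve the KKT equations of the subproblem without the trust region. The KKT matrix is nonsingular because $A$ has full row rank and $B\succ0$. The implicit function theorem gives a $C^1$ solution $X$, with

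$$X'(\zeta^*)(\delta x,\delta\sigma)=-Z\,(Z_w^TD\,\delta w+q\,\delta\sigma). \tag{A1}$$

By the rank condition, any KKT point near $x^*$ has multipliers near $\lambda$. By strict complementarity it has the same active set, so it equals $X$.

Since $B\succ0$, the point $x^*$ is the unique minimizer over a small ball $U$ when $\zeta=\zeta^*$. As $\zeta\to\zeta^*$, the point $X(\zeta)$ is feasible and tends to $x^*$. By compactness, all minimizers over $U$ tend to $x^*$. They are then KKT points and equal $X$.

(b) Since $X(x_k,\sigma_k)-x_k\to0$ and $\inf\Delta_k>0$, the subproblem is eventually compatible. Accepted steps tend to zero. They therefore eventually leave $\Delta_k$ unchanged, because the value $\gamma_c\|s_k\|$ would contradict $\inf\Delta_k>0$. Each rejection multiplies $\Delta_k$ by at most $\gamma_c$, so there are finitely many.

Thus $x_{k+1}$ is eventually a local minimizer near $x^*$ with the trust region inactive, and it equals $X(x_k,\sigma_k)$. The cap $\psi\Delta_{k+1}$ is eventually inactive. ∎

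**Lemma A1.** *Let $\zeta$ and $\tilde\zeta$ satisfy $g\le0$. Let $\delta$ denote the value at $\zeta$ minus the value at $\tilde\zeta$, and let $e^+,c^+$ be the coordinates of $X$. As both points tend to $\zeta^*$,*

$$\delta e^+=M\delta e-q\,\delta\sigma+O(\|\delta c\|)+o(\|\delta\zeta\|),\qquad \delta c^+=o(\|\delta\zeta\|), \tag{A2}$$

$$|\delta\chi|\le\ell\|\delta p\|_2+O(\|\delta c\|)+o(\|\delta\zeta\|), \tag{A3}$$

$$\chi(\zeta)=\xi N(p)+O(\|c\|)+o(\|\zeta-\zeta^*\|). \tag{A4}$$

*Proof.* Equation (A2) follows from (A1), because $Z_w^TDZ_w=-M$. For the other estimates, keep the box in (3) explicit and set

$$\Lambda(v,\nu;\zeta)=\nabla f^Tv+\nu_h^T\nabla h^Tv+\nu_g^T(g+\nabla g^Tv)+\nu_d^T(Jv_w-v_y).$$

Let $(v,\nu)$ be a primal-dual solution at $\zeta$. We have $\chi\ge0$, and weak duality with the multipliers $\lambda$ gives $\chi\to0$. Strong duality gives

$$\chi=\|\nabla_v\Lambda\|_1-\nu_g^Tg(x),$$

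a sum of nonnegative terms. Hence $\nabla_v\Lambda$ and the multipliers of the inequalities inactive at $x^*$ tend to zero. The rank condition then gives $\nu\to\lambda$. By strict complementarity, the inequalities active at $x^*$ are tight in (3). It follows that $\operatorname{dist}(v,Z\mathcal P)\to0$.

Let $\tilde\nu$ be dual optimal at $\tilde\zeta$. Then $-\chi(\tilde\zeta)\le\Lambda(v,\tilde\nu;\tilde\zeta)$ and $-\chi(\zeta)\ge\Lambda(v,\tilde\nu;\zeta)$. Subtract these inequalities and apply the mean value theorem in $\zeta$. If $Zu$ is the point of $Z\mathcal P$ nearest to $v$, we obtain

$$\delta\chi\le-u^T\delta p+O(\|\delta c\|)+o(\|\delta\zeta\|).$$

This gives (A3) by symmetry. Taking $\tilde\zeta=\zeta^*$ gives the upper bound in (A4). At $\zeta=\zeta^*$, every $v\in Z\mathcal P$ is optimal, and optimizing over $u$ gives the lower bound. ∎

**Lemma A2.** *For any polyhedral norm, there is a reformulation (6) whose function $N$, in the original coordinates $e$, is that norm.*

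*Proof.* The norm is the support function of a symmetric polytope $V$ with nonempty interior. The origin is interior to $\mathcal P$, so $tV\subset\mathcal P$ for some $t>0$. Since $Z$ is injective, we can choose $C$ with $\{u:\|CZu\|_\infty\le1\}=tV$.

The new variables replace $\mathcal P$ by $tV$, and $K=\xi/t$ supplies the required scale. The new equations have zero multipliers and preserve regularity. ∎

### Attracting cycles

An *attracting cycle of rate $\tau$* is an orbit $(\bar e_k,\bar\sigma_k)$ of (5), with $\bar\sigma_k>0$, that has the following properties for some $L\ge1$.

- It is multiplied by $\tau^L$ every $L$ steps.
- The map (5) is linear near each of its points.
- The product of these $L$ linear maps has $\tau^L$ as a simple eigenvalue, and all other eigenvalues have smaller modulus.

**Lemma A3.** *Suppose (5) has an attracting cycle of rate $\tau\in(0,1)$, and let $\kappa>0$. For every small $\sigma_0>0$, there is a nonempty relatively open set of feasible starts from which (4) satisfies $\sigma_k^{1/k}\to\tau$ and, for all $k$,*

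$$\Big\|\frac{e_k}{\sigma_k}-\frac{\bar e_k}{\bar\sigma_k}\Big\|+\frac{\|c_k\|}{\sigma_k}+\Big|\frac{\sigma_{k+1}}{\sigma_k}-\frac{\bar\sigma_{k+1}}{\bar\sigma_k}\Big|\le\kappa .$$

*Proof.* Write $(e,\sigma)=a(\bar e_0,\bar\sigma_0)+b$, with $b$ in the complementary invariant subspace of the product matrix. Choose a norm on that subspace in which the matrix has norm $\tau'<\tau^L$. Consider the cone $\|b\|<\kappa'a$, with $\kappa'$ small.

Start in this cone with $\|c_0\|<\sigma_0^{3/2}$. These conditions are open. They are met by feasible points, because the active constraints define a manifold parametrized by $e$ on which $c=O(\|e\|^2)$.

The map (5) is Lipschitz and positively homogeneous. By (A2) and (A4), a true step near the cycle differs from (5) by $O(\|c_k\|)+o(\sigma_k)$. It also gives $c_{k+1}=o(\sigma_k)=o(\sigma_{k+1})$. Over one period, therefore,

$$|a^+-\tau^La|\le\epsilon a,\qquad \|b^+\|\le\tau'\|b\|+\epsilon a,$$

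where $\epsilon$ is as small as desired for small $\sigma_0$.

If $\tau'\kappa'+\epsilon<\kappa'(\tau^L-\epsilon)$ and $\tau^L+\epsilon<1$, the cone is invariant and $\sigma_k\to0$. The stated bound follows for small $\kappa'$ and $\epsilon$. Along the orbit we may then let $\epsilon\to0$, so $a^+/a\to\tau^L$. ∎

**Lemma A4.** *Let $x^*$ be controllable, and let $\tau\in(0,1)$ satisfy $\tau\ne\mu_i$ for all $i$ and $\tau^2\ne1-\det H$. Then some polyhedral norm $N$ gives (5) an attracting cycle of rate $\tau$. It can be chosen with all $\bar\sigma_{k+1}/\bar\sigma_k$ arbitrarily close to $\tau$, and all $\bar e_k/\bar\sigma_k$ arbitrarily close to $\hat e=(M-\tau I)^{-1}q$.*

*Proof.* Idle coordinates vanish after one step. We set them to zero on the cycle and in the vectors $a_j$ below, so they only contribute zero eigenvalues. We work with the other $n$ coordinates.

*Step 1: A scalar recurrence.* Let $S$ be the forward shift on sequences. Put $\pi(S)=\prod_i(S-\mu_i)$ and $\pi_i(S)=\pi(S)/(S-\mu_i)$, so that $\pi(1)=\det H\ne0$. For a scalar sequence $\phi$, define

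$$e_{k,i}=-q_i[\pi_i(S)\phi]_k,\qquad \sigma_k=[\pi(S)\phi]_k .$$

Then $e_{k+1}=Me_k-\sigma_kq$. By controllability, $q_1\pi_1,\dots,q_n\pi_n,\pi$ form a basis of the polynomials of degree at most $n$. Hence $(\phi_k,\dots,\phi_{k+n})$ are linear coordinates for $(e_k,\sigma_k)$, and choosing $\sigma_{k+1}$ is equivalent to choosing $\phi_{k+n+1}$.

Moreover, $p_{k,i}=q_i[(S-1)\pi_i(S)\phi]_k$. Let $P$ be any monic polynomial of degree $n+1$ with $P(1)=\det H$. Then $S\pi-P$ has degree at most $n$ and vanishes at 1. There is thus a unique vector $a$ with

$$S\pi-P=(S-1)\sum_ia_iq_i\pi_i,\qquad\text{so that}\qquad a^Tp_k=\sigma_{k+1}-[P(S)\phi]_k . \tag{A5}$$

*Step 2: Periodic coefficients.* Define $\beta$ by $(1-\tau)(1-\tau\beta)=\det H$. Our hypotheses give $1-\tau\beta\ne0$ and $\beta\ne-1$.

We seek $L$-periodic sequences $\alpha_k$ and $\omega_k$, with $\omega$ of mean zero. Writing $u_k=\omega_k-\tau\omega_{k+1}$ and $v_k=\omega_{k+2}-\beta\omega_{k+1}$, we require

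$$v_k-\alpha_ju_k>v_j-\alpha_ju_j\qquad\text{whenever }k\not\equiv j\pmod L. \tag{A6}$$

We also require decay of every solution of

$$\eta_{k+2}=\beta\eta_{k+1}+\alpha_k(\eta_k-\tau\eta_{k+1}). \tag{A7}$$

*Case $|\beta|<1$.* Take $L=1$ and $\alpha=\omega=0$. Condition (A6) is empty.

*Case $\beta<-1$.* Take $L=2$, $\omega=(1,-1)$, $\alpha_0=0$, and $\alpha_1=-\beta^2/(1-\tau\beta)$. For $j=0$ and $j=1$, the left side of (A6) exceeds the right by

$$-2(1+\beta)>0\qquad\text{and}\qquad \frac{2\,(1+(1-\tau)\beta+\beta^2)}{1-\tau\beta}>0 .$$

In (A7), $\eta_2=\beta\eta_1$ and $\eta_3=\eta_4=0$.

*Case $\beta\ge1$.* Take $L=3$ and $\omega=(0,1,-1)$, so that $u=(-\tau,1+\tau,-1)$ and $v=(-1-\beta,\beta,1)$. For large $T$, put

$$\alpha_0=0,\qquad \alpha_1=\frac{\beta T/(\beta+\tau T)-\beta^2}{1-\tau\beta},\qquad \alpha_2=-T .$$

The vector $v$ has its strict minimum at index 0. As $T\to\infty$, we have $\alpha_1\to\beta/\tau$, so $v-\alpha_1u\to(-1,-\beta/\tau,1+\beta/\tau)$, whose strict minimum is at index 1. For large $T$, the strict minimum of $v+Tu$ is at index 2. This proves (A6). In (A7),

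$$\eta_2=\beta\eta_1,\qquad \eta_3=\frac{\beta T}{\beta+\tau T}\,\eta_1,\qquad \eta_4=\eta_5=0 .$$

*Step 3: The spectrum.* Define

$$Q_j(S)=S^{n-2}(S-\tau)\left[S^2-\tau\beta S+\alpha_j\tau^2(S-1)\right].$$

Each $Q_j$ is monic of degree $n+1$, with $Q_j(1)=\det H$ and $Q_j(\tau)=0$. The substitution $[S^{n-2}(S-\tau)\phi]_k=\tau^k\eta_k$ turns the periodic recurrence $[Q_k(S)\phi]_k=0$ into (A7).

For $L=2$ or $3$, every solution is therefore eventually a multiple of $\tau^k$. A power of the period map has rank one, so that map has the simple eigenvalue $\tau^L$ and otherwise only zeros. For $L=1$, the eigenvalues are $\tau$, $\tau\beta$, and zeros. In every case $\tau^L$ is simple and strictly dominant.

*Step 4: The cycle.* Since $\omega$ has mean zero, there is an $L$-periodic sequence $\Omega$ with $\tau^{n-1}(\Omega_{k+n-1}-\Omega_{k+n-2})=\omega_k$. For small $\epsilon>0$, set

$$\bar\phi_k=\tau^k\left(1/\pi(\tau)+\epsilon\,\Omega_k\right).$$

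Then

$$[Q_j(S)\bar\phi]_k=\epsilon\tau^{k+2}(v_k-\alpha_ju_k),\qquad [(S-1)\bar\phi]_k=\tau^k\Big(\frac{\tau-1}{\pi(\tau)}+O(\epsilon)\Big).$$

Choose $t_j=O(\epsilon)$ so that $P_j=Q_j+t_j(S-1)$ satisfies $[P_j(S)\bar\phi]_k=0$ for $k\equiv j$. For $k\not\equiv j$, condition (A6) gives

$$[P_j(S)\bar\phi]_k=\epsilon\tau^{k+2}\big[(v_k-\alpha_ju_k)-(v_j-\alpha_ju_j)+O(\epsilon)\big]>0 .$$

Let $a_j$ be the vector associated with $P_j$ by (A5). Along the orbit defined by $\bar\phi$, we have $a_j^T\bar p_k\le\bar\sigma_{k+1}$, with equality exactly when $j\equiv k$. Also,

$$\bar\sigma_k=\tau^k(1+O(\epsilon)),\qquad \bar e_k=\tau^k(\hat e+O(\epsilon)),\qquad a_j^T\bar p_k=\tau^{k+1}(1+O(\epsilon))>0 .$$

Finally, set

$$N(p)=\max\{|a_0^Tp|,\dots,|a_{L-1}^Tp|,\ \epsilon_0\|p\|_\infty\}$$

with $\epsilon_0>0$ small. Near the $k$th point of the orbit, $N(p)=a_{k\bmod L}^Tp<\sigma$. Thus (5) is there the linear recurrence $[P_k(S)\phi]_k=0$. Its period map has the exact eigenvalue $\tau^L$, with eigenvector given by $\bar\phi$. By Step 3 and continuity, this eigenvalue is simple and strictly dominant for small $\epsilon$. ∎

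### Proof of Theorem 1

Put $\hat s=(\tau-1)Z_w\hat e$ and

$$\Theta(\tau)=\tfrac12\nabla^2d(w^*)[\hat s,\hat s]-\tfrac12\sum_j\hat s_j\,\partial^2_{jj}d(w^*).$$

Then

$$\lambda_d^T\Theta(\tau)=-\tfrac12(1-\tau)^2\hat e^TM\hat e+(1-\tau)q^T\hat e. \tag{A8}$$

This rational function of $\tau$ has a double pole at each nonzero $\mu_i$, and controllability provides at least one. Hence $\Theta$ has finitely many zeros. The exceptional set consists of these zeros and the values excluded in Lemma A4.

Choose $N$ by Lemma A4, choose $K$ and $C$ by Lemma A2, and apply Lemma A3. The resulting orbits of (4) have $e_k/\sigma_k$ near $\hat e\ne0$, so both limits in the theorem equal $\tau$. It remains to show that the algorithm follows these orbits.

Taylor's theorem gives

$$d(w_{k+1})-y_{k+1}=\sigma_k^2\,(\Theta(\tau)+R_k),$$

where $R_k$ can be made uniformly small by the choices in Lemmas A3 and A4. At $x_{k+1}$, we have $f=\mathcal L-\lambda_d^T(d(w)-y)$. Expand $\mathcal L$ about its stationary point $x^*$, and use (A8) with $q=(M-\tau I)\hat e$. This gives

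$$f(x_{k+1})-f(x^*)=\sigma_k^2\left(\tfrac12\hat e^T\big[H-(1-\tau)^2I\big]\hat e+R_k'\right), \tag{A9}$$

with $R'_k$ uniformly small as well.

Take $\Delta_0$ so small that trust regions of this radius centered near $x^*$ lie in $U$. For small $\sigma_0$, every full step is shorter than both $\Delta_0/\gamma_e$ and the compatibility distance. As long as $\Delta_k=\Delta_0$, the subproblem is therefore compatible and has solution $X$, and the radius cannot increase. We may also assume that $\sigma_0\le\psi\Delta_0$ and that all $\theta_k\le\min\{\theta_{\min},\epsilon_\theta\}$.

The first step is accepted because the filter is empty. It is *f*-type, because $\theta_0=0$ and $x_0$ is feasible for its own subproblem.

In case (i), choose $\tau_1>\tau$ with $\tau_1^4<1-\gamma_\theta$. Since $\Theta(\tau)\neq0$, we can arrange $\theta_{k+1}\le\tau_1^2\theta_k$ for all $k\ge1$. A pair stored before iteration $k$ has index $1\le j\le k-1$. Hence $\theta_{k+1}\le\tau_1^4\theta_j$, and the step is accepted. Moreover $\rho_k\ge1$, so the radius is unchanged.

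In case (ii), the leading coefficient in (A9) is positive. For $k\ge1$, the decrease in $Kf$ is therefore at least a positive multiple of $\sigma_k^2$. Meanwhile $\theta_k^{\gamma_s}=O(\sigma_k^{2\gamma_s})$ with $\gamma_s>1$. For small $\sigma_0$, every step is *f*-type, the filter stays empty, and the radius is unchanged. ∎

### Proof of Theorem 2

***Part (a).*** By (A1), the derivative of $X$ in $x$ has spectral radius $\varrho<1$. In a suitable norm, $X(\cdot,\sigma)$ is thus a uniform contraction of a small ball for all small $\sigma$.

The radii decrease to a limit $\sigma_\infty$, so $x_k$ tends to the fixed point $x_\infty$ of $X(\cdot,\sigma_\infty)$. This is a KKT point of its own subproblem, so $\chi(x_\infty,\sigma_\infty)=0$. By (A3), $\chi_k\to0$. Hence $\sigma_\infty=0$ and $x_\infty=x^*$.

***Part (b).*** Compare two orbits with the same $\sigma_0$ that remain near $\zeta^*$. Let $e^s$ collect the coordinates with $|\mu_i|<1$, and put

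$$E=\sup_k\|\delta\zeta_k\|,\qquad R=\|\delta c_0\|+\|\delta e^s_0\|+\epsilon E .$$

Here $\epsilon$ bounds the small factors in Lemma A1. Solve (A2) forward when $|\mu_i|<1$, and backward, using boundedness, when $|\mu_i|>1$. This gives

$$\delta e_{k,i}=O(R)+\begin{cases}-q_i\sum_{j=0}^{k-1}\mu_i^j\,\delta\sigma_{k-1-j},&|\mu_i|<1,\\[2pt] \ \ \,q_i\sum_{j\ge0}\mu_i^{-j-1}\,\delta\sigma_{k+j},&|\mu_i|>1.\end{cases} \tag{A10}$$

Substitute this in $\delta p_{k,i}=(1-\mu_i)\delta e_{k,i}+q_i\delta\sigma_k$. The absolute values of the coefficients of the terms $q_i\delta\sigma_j$ sum to at most

$$2\ \ (0\le\mu_i<1),\qquad 2/\mu_i\ \ (\mu_i>1),\qquad 2/|1+\mu_i|\ \ (\mu_i<0).$$

Each of these is at most $4/|1+\mu_i|$.

Since $\sigma_k$ is a running minimum, $\sup|\delta\sigma_k|\le\sup|\delta\chi_k|/\xi$. Estimate (A3) now yields

$$\sup_k|\delta\sigma_k|\le\frac{4\ell\|(I+M)^{-1}q\|_2}{\xi}\,\sup_k|\delta\sigma_k|+O(R).$$

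By (7), $\sup|\delta\sigma_k|=O(R)$, and then $E=O(R)$ by (A2) and (A10). For small $\epsilon$, it follows that

$$\|\delta x_0\|=O(\|\delta c_0\|+\|\delta e_0^s\|). \tag{A11}$$

For feasible starts, the components of $\delta c_0$ that belong to equality constraints are $o(\|\delta x_0\|)$. The starts in question therefore form a Lipschitz graph over a subset of the coordinates $e^s$ and the inequality components of $c$. At least one coordinate of $e$ is omitted, so they have measure zero.

***The Constant in (7).*** For small $t>0$, take

$$\mu_1=1+6t^2,\qquad \mu_2=1+t,\qquad P(S)=\prod_{j=1}^3(S-1+jt).$$

Then $P(1)=\pi(1)=6t^3$. Evaluating (A5) at $\mu_i$ gives

$$a_iq_i=-\frac{P(\mu_i)}{(\mu_i-1)\pi_i(\mu_i)} .$$

These products are nonzero and independent of $q$. They tend to 1 and 0, respectively, as $t\to0$.

The problem $f=y+\frac12\sum b_iw_i^2$, $d=-\frac12\sum b_i\mu_iw_i^2$, with $b_i>0$, has these $\mu_i$ and has $q_i=-\frac12\mu_i\sqrt{b_i}$. Choose $b_i$ so that $q_i^2=|a_iq_i|(1+\mu_i)$. Use Lemma A2 to obtain $N(p)=\max\{|a^Tp|,\epsilon_0\|p\|_\infty\}$ with $\epsilon_0$ small.

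With $\tau=1-t$, the sequence $\phi_k=\tau^k/\pi(\tau)$ defines an attracting cycle with $L=1$. By Lemma A3, an open set of starts stays near $x^*$ for every small $\sigma_0$, although $\varrho>1$. The value of $\ell\|(I+M)^{-1}q\|_2/\xi$ for the reformulated problem, written in the original coordinates, is

$$\|a\|_2\,\|(I+M)^{-1}q\|_2=\sum_i\frac{|a_iq_i|}{1+\mu_i}\longrightarrow\frac12 .$$

Hence no factor below 2 suffices.

***Part (c).*** The proof of (a) is unchanged. The local Lipschitz constant of $\chi^2$ tends to zero at $\zeta^*$. In the proof of (b), we thus have $\sup|\delta\sigma_k|\le\epsilon E$ without using (7).

Now let $\varrho<1$. Since $\sigma_{k+1}=O(\|\zeta_k-\zeta^*\|^2)$, the iteration is a linear map of spectral radius $\varrho$ plus terms that are $o(\|\zeta_k-\zeta^*\|)$. This gives the upper bound on the rate, and settles the case $\varrho=0$.

For $\varrho>0$, fix $\gamma\in(0,\varrho)$ larger than every $|\mu_i|$ that is below $\varrho$. Consider orbits with $\limsup\|x_k-x^*\|^{1/k}<\gamma$. The bound on $\sigma_{k+1}$ shows that they satisfy $\zeta_k-\zeta^*=O(\gamma^k)$.

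Repeat the derivation of (A10) with $E=\sup_k\gamma^{-k}\|\delta\zeta_k\|$, splitting the coordinates at modulus $\gamma$ instead of 1. For small $\epsilon$, this gives

$$E=O\Big(\|\delta c_0\|+\|\delta e_0^s\|+\sup_k\gamma^{-k}|\delta\sigma_k|\Big). \tag{A12}$$

First compare one such orbit with the constant orbit $\zeta^*$. The last term is at most $\sigma_0+\epsilon E$. Hence $\|\zeta_k-\zeta^*\|=O(\gamma^k\|\zeta_0-\zeta^*\|)$, uniformly over these orbits. In particular, $\sqrt{\sigma_k}\le\epsilon\gamma^k$ for $k\ge1$.

Next compare two such orbits with the same $\sigma_0$. Since $\sqrt{\sigma_k}$ is the minimum of $\sqrt{\sigma_0}$ and the numbers $\chi_j/\sqrt\xi$ with $j<k$, estimate (A3) gives $|\delta\sqrt{\sigma_k}|=O(E)$. Thus $|\delta\sigma_k|=O(\epsilon\gamma^kE)$. Now (A12) yields (A11), so these starts have measure zero.

It remains to exclude rates in $[\gamma,\varrho)$. Split $\zeta_k-\zeta^*$ into its component $\zeta_k'$ for the eigenvalues of modulus $\varrho$ and the complementary component $\zeta_k''$. Choose norms in which the linear map multiplies $\|\zeta'\|$ by exactly $\varrho$ and $\|\zeta''\|$ by at most some $\gamma'<\gamma$. The remainder is $o(\|\zeta_k-\zeta^*\|)$ as $k\to\infty$.

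If $\zeta_k'\ne0$ and $\|\zeta_k'\|\ge\|\zeta_k''\|$ at some sufficiently large $k$, this persists, and $\|\zeta_k-\zeta^*\|^{1/k}\to\varrho$. Since $\sigma_{k+1}=O(\|\zeta_k-\zeta^*\|^2)$, the same limit holds for $\|x_k-x^*\|^{1/k}$. Otherwise the rate is at most $\gamma'$, and the start lies in the null set found above. ∎
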